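# Limits of Model Fusion by Training-time Neuron Alignment: A Sharp Width Law for One-Shot Averaging of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-time neuron alignment tries to make separately trained networks averageable using only information fixed in advance, such as a shared mask of frozen weights. This paper determines how far any such method can go in a two-layer ReLU model. The target has $k$ random orthonormal features in dimension $d\gg k\log k$. Each of $m\le\mathrm{poly}(k)$ clients observes it independently at a fixed signal-to-noise ratio $\lambda$. The weights are averaged once, and squared error is measured up to an output bias. When clients see noisy, unordered copies of the features and $\lambda\ge23$, the width needed for accurate fusion is
$$k^{1+o(1)}\cdot\min\{m,\ k^{1/\lambda}\},$$
whereas post-hoc matching needs only $2k$. The lower bound holds for every local algorithm and every target-independent initialization and mask, subject to a norm budget. The budget is automatic for accurate networks with a frozen positive output layer. Below the threshold, the fused network is no better than a quadratic polynomial. Above it, a scheme based on random anchors removes the barrier. For noisy labeled samples the same lower bound holds, and for large $\lambda$ it is matched up to a constant factor in the exponent $1/\lambda$.

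## I. Introduction

Model fusion replaces several neural networks by the average of their weights. Its main obstacle is that hidden neurons have no preferred order. Two networks may learn the same features and store them in different positions, so that averaging mixes unrelated features. Post-hoc methods repair this by comparing the trained networks and permuting their neurons [2], [3].

Li et al. [1] proposed to avoid the comparison. Their method, TNA-PFN, freezes the same random subset of weights in every run. They bound the interpolation error of two random networks by a quantity that decreases with the frozen fraction, and they report smaller barriers for trained networks. Substantial barriers remain in their five-model experiments, and they argue informally that training noise prevents complete removal.

This leaves open whether a better mask, optimizer or anchor could match post-hoc alignment. Width must enter the answer. With a frozen output layer, $m$ clients can use disjoint blocks of neurons, so the average becomes an ensemble. This multiplies the width by $m$. The question is how much of that factor training-time alignment can save.

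In the model studied here, it saves essentially nothing until $m$ reaches $k^{1/\lambda}$. After that point, further clients cost essentially nothing. The contributions are as follows, under the assumptions of Section III-A.

- We prove a lower bound on the loss of the fused network for all training-time schemes that obey a norm budget. Clients may duplicate, mix or discard neurons. If the weights are merely bounded, a polynomial overhead is still necessary for polynomially many clients, with a smaller exponent.
- We give an anchor-based scheme that attains the bound, up to a factor $k^{o(1)}$, for noisy observations of the features. Asymptotically, it preserves each client's loss and has no barrier.
- For one-shot federated learning from noisy labeled samples, we show that the overhead saturates at $k^{\Theta(1/\lambda)}$ when $\lambda$ is large.

Section III gives the lower bound, Section IV the matching scheme, and Section V the result for samples. The proofs are in the Appendix.

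## II. Related Works

### A. Model Fusion and Linear Mode Connectivity

Entezari et al. [2] and Ferbach et al. [6] study the width at which post-hoc permutation connects two networks. Morelli and Eckstein [10] interpolate between ensembles and weight aggregation, also after seeing the models. Jordan et al. [18] observe that averaged neurons lose variance. Our lower bound shows that, below a threshold width, a related collapse cannot be prevented at training time.

### B. Symmetry Breaking

Following [1], Lim et al. [4] show that frozen weights can remove all automorphisms of the computation graph. Bürgin et al. [5] give conditions under which such interventions make neurons identifiable and mergeable, and show that approximate symmetries can survive. These are the closest works. They analyze particular mechanisms, while our lower bound quantifies over local algorithms. Dym et al. [7] rule out continuous canonical orderings of point clouds, which leaves randomized and discontinuous rules unrestricted.

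### C. Model Fusion in Federated Learning

The one-shot lower bounds of [8] restrict message length and allow any server. Here the server is restricted to averaging. Jhunjhunwala et al. [9] give upper bounds for wide two-layer networks with a Fisher-weighted server.

### D. Works about Hashing and Correlated Randomness

Two main ideas are borrowed from this area. Our anchors are the spherical-cap filters of [11], [12]. Hypercontractivity was used to limit agreement without communication in [14] and near-neighbor search in [12], [13]. The exponent $1/r^2$ below is also the space exponent for near-neighbor search with subpolynomial query time at correlation $r$ [12]. What is new is the law for the loss of averaged networks, its dependence on $m$, and the lower bound for regression data.

## III. Hypothesis and Theory: a Lower Bound for Training-time Neuron Alignment

### A. Preliminary of Multi-model Fusion

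Throughout, $k\to\infty$, $d/(k\log k)\to\infty$, and $\lambda>0$ is fixed. The number of clients $m$ and the width $h$ are at most polynomial in $k$. Inputs are $x\sim N(0,I_d)$, and $\sigma$ is the ReLU. A *frame* is a $d\times k$ matrix with orthonormal columns.

**Definition III.1 (Target and loss).** For a uniformly random frame $W=(w_1,\dots,w_k)$, let
$$f_W(x)=\sum_{i=1}^k|w_i^\top x|,\qquad \mathcal L(f)=\frac1k\operatorname{Var}_x\big(f(x)-f_W(x)\big).$$

The target is a ReLU network of width $2k$. The loss is the squared error per feature after fitting an output bias.

For unit vectors with inner product $c$, the covariance of $|u^\top x|$ and $|w^\top x|$ is
$$\kappa(c)=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c-1\big)=c^2/\pi+\kappa_4(c).$$
Here $\kappa_4$ is the contribution of the Hermite degrees above two. Its power series has nonnegative coefficients and starts at $c^4$, so
$$0\le\kappa_4(c)\le\varepsilon_0c^4,\qquad \varepsilon_0:=\kappa_4(1)=1-3/\pi\approx0.045.\tag{1}$$
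The best quadratic polynomial has loss exactly $\varepsilon_0$. We also write $e(r)=2(\kappa(1)-\kappa(r))\le2(1-r)$.

**Definition III.2 (Observations).** Given $W$, the clients receive independent data of one of two kinds.

- **(N) Noisy neurons.** A client sees the columns of $W+\Xi/\sqrt{\lambda d}$, in random order and with random signs. The entries of $\Xi$ are independent standard Gaussians.
- **(S) Samples.** A client sees $n=\lambda\varsigma^2d$ independent pairs $(x,f_W(x)+\varsigma\xi)$, where $\xi\sim N(0,1)$ and $\varsigma^2\ge k$.

Model (N) describes runs that find the same features up to noise. In model (S) with $\varsigma^2=k$, noise and signal have comparable variance, and $\lambda$ is the number of samples per entry of $W$.

**Definition III.3 (Training-time scheme).** The clients share a random seed independent of $W$. From the seed, its data and private randomness, client $j$ produces, by any measurable rule, a network
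$$f^j(x)=\sum_{s=1}^hv_s^j\,\sigma(u_s^{j\top}x).$$
The fused network $\bar f$ has weights $\bar v_s=\frac1m\sum_jv_s^j$ and $\bar u_s=\frac1m\sum_ju_s^j$. The *barrier* is $\mathcal L(\bar f)-\frac1m\sum_j\mathcal L(f^j)$.

The seed may contain an initialization, masks and frozen values. The definition therefore includes TNA-PFN on separate datasets, with any mask ratio, optimizer and training time.

**Definition III.4 (Weight conditions).** Let $B\ge1$. A scheme is *$B$-budgeted* if there are scales $\gamma_s$, depending only on the seed, such that for every $j$
$$|v_s^j|\le\gamma_s,\qquad \mathbb E\sum_s\big(\|\gamma_su_s^j\|+\|\gamma_su_s^j\|^2\big)\le Bk.$$
It is *$B$-bounded* if $|v_s^j|\le B$ and $\|u_s^j\|\le B$ always hold.

### B. Hypothesis and Preliminary Finding

The guiding hypothesis is that a position can hold the same feature for all clients who use it only if it accepts very few directions. Most positions must then be idle, which costs width. Before making this precise, we record two facts about the weight conditions.

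*The budget can be automatic.* Suppose the output weights are frozen at positive values $\gamma_s$. Then
$$\mathbb E_xf^j=\frac1{\sqrt{2\pi}}\sum_s\|\gamma_su_s^j\|,\qquad \operatorname{Var}_xf^j\ge\frac{\kappa(1)}4\sum_s\|\gamma_su_s^j\|^2.$$
The inequality follows by keeping the even part of $f^j$ and using $\kappa\ge0$. Hence clients with $\mathbb E(f^j-f_W)^2=O(k)$ are $O(1)$-budgeted.

*Some condition is necessary.* Let $m\ge k^2$ and $h=4k$. Each client stores its estimated unit features in the first $2k$ positions as pairs $(\pm\hat w_i,\mp\hat w_i)$, with private random signs. After averaging, this block has expected variance at most $k^2/m\le1$. In the other positions, client 1 uses input weights $\pm m\hat w_i$ and output weights $0$. The other clients use input weights $0$ and output weights $m/(m-1)$. The fused second block is exactly client 1's network, so unrestricted weights let one client overwrite the rest.

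### C. Theoretical Analysis

**Theorem III.5.** In both models (N) and (S), the following hold for all large $k$.

(a) Fix $0<b<1/\lambda$. There is $c=c(b,\lambda)>0$ such that every $B$-budgeted scheme with $h\le k^{1+b}$ satisfies
$$\mathbb E\mathcal L(\bar f)\ge\varepsilon_0\Big[1-5B\max\Big\{\frac h{mk},\frac1k\Big\}^{c}\Big].$$

(b) Fix $0<b<1/(8\lambda+4)$. Every $B$-bounded scheme satisfies
$$\mathbb E\mathcal L(\bar f)\ge\varepsilon_0\Big[1-4B^2\,\frac hk\max\{m^{-1/4},k^{-b}\}\Big].$$

*Remark III.6.* Take $B$ constant and $h=o(mk)$ in (a). The fused network then does no better than a quadratic polynomial. If the clients have expected loss at most $\varepsilon<\varepsilon_0$, the expected barrier is at least $\varepsilon_0-\varepsilon-o(1)$, whatever the mask. Part (b) also covers masks that leave frozen weights of constant norm in every neuron.

**Note:** The theorem concerns one plain average, independent datasets and a target-independent seed. It does not cover runs on a common dataset, pretrained weights correlated with the target, or later rounds of federated training.

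## IV. Training-time Neuron Alignment at the Optimal Width

### A. Method Formulation

Put $p=(\log k)/h$, and define $t$ by $\Pr(N(0,1)>t)=p$.

> **Algorithm 1: Anchored placement**
>
> 1. The seed consists of independent anchors $a_1,\dots,a_h\sim N(0,I_d)$. All output weights are frozen at $1$.
> 2. Client $j$ estimates a frame $\hat W^j$ from its own data. Let $\mathcal Y_j=\{\pm\hat w_1^j,\dots,\pm\hat w_k^j\}$.
> 3. It sets $u_s^j=\frac1{hp}\sum_{y\in\mathcal Y_j}y\,\mathbf 1\{a_s^\top y>t\}$.

The output does not depend on the order or signs of the estimated columns. The scheme is $4$-budgeted, since $\mathbb E\sum_s\|u_s^j\|\le2k$ and $\mathbb E\sum_s\|u_s^j\|^2=2k/\log k$.

### B. Theoretical Analysis

Fix frames $W,\hat W^1,\dots,\hat W^m$ and a number $r$. Give the vector $\pm\hat w_i^j$ the *label* $(i,\pm)$, and call it *good* if $\langle\hat w_i^j,w_i\rangle\ge r$. Labels are used only in the analysis. Let $\delta$ be the fraction of vectors that are not good, and put
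$$\chi=\frac1{km^2}\sum_{j,j'}\sum_{i\ne i'}\langle\hat w_i^j,\hat w_{i'}^{j'}\rangle^2.$$

**Theorem IV.1.** Fix $r\in(0,1]$, $b>r^{-2}-1$, and $c_0\in[0,1)$ with $\frac{1-c_0}{1+c_0}>1-r^2$. Suppose that good vectors with different labels have inner product at most $c_0$. If $h\ge k\min\{m\log^3k,\ k^b\}$, then Algorithm 1 satisfies
$$\sqrt{\mathbb E\mathcal L(\bar f)}\le\sqrt{e(r)+\chi/r^2}+4\sqrt{\delta/r}+o(1).$$
Also, $\mathbb E\operatorname{Var}_x(f^j-f_{\hat W^j})=o(k)$ for each $j$. Expectations are over the anchors, and the error terms are uniform in the frames.

In model (N) the relevant correlation is $r_\lambda=\sqrt{\lambda/(1+\lambda)}$. Since $r_\lambda^{-2}-1=1/\lambda$, the two theorems meet.

**Theorem IV.2 (Width law).** Consider model (N).

(a) Fix $b>1/\lambda$ and let $h\ge k\min\{m\log^3k,k^b\}$. There is a $4$-budgeted scheme in which each client has expected loss $e(r_\lambda)+o(1)\le1/\lambda+o(1)$ and the expected barrier is at most $o(1)$. Post-hoc matching achieves the same at width $2k$.

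(b) Fix $\lambda\ge23$, $\varepsilon\in(1/\lambda,\varepsilon_0)$ and $B\ge4$. The least width at which a $B$-budgeted scheme achieves $\mathbb E\mathcal L(\bar f)\le\varepsilon$ is
$$k^{1+o(1)}\min\{m,\ k^{1/\lambda}\}.$$

*Remark IV.3.* For two models the overhead is at most polylogarithmic. A vanishing midpoint barrier between pairs therefore does not imply that many models can be fused.

## V. Training-time Neuron Alignment in One-Shot Federated Learning

In model (S), the clients must also find the features.

**Theorem V.1.** Fix $\varepsilon\in(0,\varepsilon_0)$ and $B\ge4$. There are constants $C_\varepsilon,\lambda_\varepsilon$ such that the following holds in model (S) for every fixed $\lambda\ge\lambda_\varepsilon$. Let $h^*$ be the least width of a $B$-budgeted scheme whose clients and fused network all have expected loss at most $\varepsilon$. Then
$$k^{1-o(1)}\min\{m,k^{1/\lambda}\}\le h^*\le k^{1+o(1)}\min\{m,k^{C_\varepsilon/\lambda}\}.$$
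Post-hoc matching achieves the same accuracy at width $2k$.

*Remark V.2.* When $\varsigma^2=k$, a constant number of samples per parameter suffices for learning and for post-hoc fusion. No constant number suffices for budgeted training-time fusion of polynomially many models at near-linear width. The upper bound uses an exhaustive least-squares search. We do not claim that gradient descent attains it.

## VI. Conclusion

In a two-layer model with noisy features and a norm budget, giving up post-hoc matching multiplies the required width by $\min\{m,k^{1/\lambda}\}$, up to subpolynomial factors. Random anchors attain this cost, and no choice of frozen weights reduces it. The exact exponent for labeled samples and the extension to deeper networks remain open.

# Appendix

We use three standard Gaussian facts.

- The Poincaré inequality: $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.
- The log-Sobolev inequality [16]: $\operatorname{Ent}(F^2)\le2\mathbb E\|\nabla F\|^2$.
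- For $d\ge k$, the singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+z$ of $\sqrt d$, except with probability $2e^{-z^2/2}$ [17].

Function norms are Gaussian $L^2$ norms. For two frames, put $c_{ii'}=\langle w_i,w'_{i'}\rangle$. Since $\kappa\ge0$ and $|\kappa'|\le1$,
$$\|f_W-f_{W'}\|^2=2k\kappa(1)-2\sum_{i,i'}\kappa(c_{ii'})\le\|W-W'\|_F^2.\tag{2}$$

## Appendix A. Proof of Theorem III.5

### 1) A moment inequality

The first lemma is Herbst's argument applied to a square, as in [15].

**Lemma A.1.** Let $F$ be an $L$-Lipschitz function of a standard Gaussian vector, and let $G=e^{-F^2/2}$. Then
$$\log\mathbb Ee^{\tau F^2}\le\frac{\tau\,\mathbb EF^2}{1-2L^2\tau}\qquad\text{for all real }\tau<\frac1{2L^2},\tag{3}$$
$$(\mathbb EG^q)^{1/q}\le(\mathbb EG)^{(1+L^2)/(1+L^2q)}\qquad\text{for }q\ge1.\tag{4}$$

*Proof.* Put $\Lambda(\tau)=\log\mathbb Ee^{\tau F^2}$. The log-Sobolev inequality for $e^{\tau F^2/2}$ gives $\tau(1-2L^2\tau)\Lambda'\le\Lambda$. Hence $(1/\tau-2L^2)\Lambda(\tau)$ is nonincreasing, with limit $\mathbb EF^2$ at $0$. Comparing $\tau$ with $0$ gives (3). Comparing $-q/2$ with $-1/2$ gives (4). ∎

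### 2) The data change slowly with the target

Let $D$ denote one client's data and private randomness. Write $P_W$ and $\mathbb E_W$ for its law and expectation given $W$. For a function $g(D)\in(0,1]$, put $\psi_W(g)=\sqrt{2\log(1/\mathbb E_Wg)}$.

**Lemma A.2.** Fix $K>0$ and $\lambda_1>\lambda$. For large $k$, all frames $W,W'$ and all $g$ with values in $[k^{-K},1]$ satisfy
$$|\psi_W(g)-\psi_{W'}(g)|\le z:=\sqrt{\lambda_1d}\,\|W-W'\|_F.$$

*Proof.* Call the two values $\psi$ and $\psi'$. By symmetry it suffices to show $\psi\ge\psi'-z$, and we may assume $\psi'>z>0$. Put $\alpha=\psi'/z$. We claim that
$$\log\mathbb E_{W'}(dP_W/dP_{W'})^\alpha\le\alpha(\alpha-1)z^2/2.\tag{5}$$
Given (5), Hölder's inequality and $g\le1$ yield
$$\psi^2\ge(1-1/\alpha)\psi'^2-(\alpha-1)z^2=(\psi'-z)^2.$$

**i)** In model (N), the unshuffled observation is a Gaussian shift. For it, the left side of (5) equals $\alpha(\alpha-1)\lambda d\|W-W'\|_F^2/2$. By Jensen's inequality, shuffling and changing signs cannot increase this quantity.

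**ii)** In model (S), the left side equals $n\log\mathbb E_xe^{\tau Z}$, where
$$Z=\frac{(f_W-f_{W'})^2}{\|W-W'\|_F^2},\qquad\tau=\frac{\alpha(\alpha-1)\|W-W'\|_F^2}{2\varsigma^2}.$$
We have $n\tau\le\psi'^2/2\le K\log k$ and $n\ge\lambda kd$, so $\tau k^2\to0$ uniformly. By (2), $\mathbb EZ\le1$. By Cauchy–Schwarz, $Z/k$ is at most a convex combination of squared standard Gaussians, so $\mathbb Ee^{Z/(4k)}\le\sqrt2$. Therefore
$$\mathbb Ee^{\tau Z}\le1+\tau+O(\tau^2k^2)=1+(1+o(1))\tau.$$
Since $n=\lambda\varsigma^2d$ and $\lambda<\lambda_1$, this proves (5). ∎

### 3) One position of the fused network

**Lemma A.3.** Fix $K\ge1$, $\lambda'>\lambda$ and $q\in(1,2]$, and put $\theta=(1+\lambda')/(1+\lambda'q)$. Suppose each client $j$ outputs a weight $\omega_j\in[0,1]$ and a unit vector $\hat u_j$. Let $\mu=\frac1m\sum_j\mathbb E\omega_j$. For large $k$, uniformly over the clients' rules,
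$$\mathbb E\max_i\frac1m\sum_j\omega_j\langle\hat u_j,w_i\rangle^2\le m^{1/q-1}\mu^{1/q}+3k^{1/q}\big(2\mu/k+k^{-K}\big)^\theta.\tag{6}$$

*Proof.* The right side is concave in $\mu$, so we may condition on the seed. Put $Z_{ij}=\omega_j\langle\hat u_j,w_i\rangle^2$. Then $\sum_iZ_{ij}\le\omega_j$. Permuting the columns of $W$ leaves the joint law of $(W,D)$ unchanged, so $\mathbb EZ_{ij}\le\mathbb E\omega_j/k$.

**i)** Fix $i,j$ and define
$$g_W(D)=\tfrac13\big(Z_{ij}+\omega_j/k+k^{-K}\big),\qquad G(W)=\mathbb E_Wg_W.$$
For $k\ge4$, $g_W$ takes values in $[k^{-K-1},1/2]$. The function $\log g_W(D)$ is $\sqrt k$-Lipschitz in $W$, because $2|c|/(c^2+1/k)\le\sqrt k$. All the values of $\psi$ involved are at least $1$, so
$$|\psi_{W'}(g_W)-\psi_{W'}(g_{W'})|\le\sqrt k\,\|W-W'\|_F.$$
Choose $\lambda_1\in(\lambda,\lambda')$. By Lemma A.2, $\sqrt{2\log(1/G)}$ is $(\sqrt{\lambda_1d}+\sqrt k)$-Lipschitz on frames.

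**ii)** Write $W=X(X^\top X)^{-1/2}$ with $X$ standard Gaussian. Fix $\rho\in(\sqrt{\lambda_1/\lambda'},1)$. Let $E$ be the set where all singular values of $X$ are at least $\rho\sqrt d$, so that $\Pr(E^c)\le e^{-\Omega(d)}$.

On $E$, the matrix $\rho\sqrt d\,W$ is the Frobenius projection of $X$ onto the convex set $\{\|\cdot\|_{\rm op}\le\rho\sqrt d\}$. Hence $X\mapsto W$ is $1/(\rho\sqrt d)$-Lipschitz on $E$. For large $k$, the function $\sqrt{2\log(1/G)}$ is thus $\sqrt{\lambda'}$-Lipschitz in $X\in E$. Extend it to all $X$ with the same Lipschitz constant and apply (4):
$$\mathbb EG^q\le\big(\mathbb EG+\Pr(E^c)\big)^{q\theta}+\Pr(E^c)\le(3\,\mathbb EG)^{q\theta}.$$
The last step uses $1\le q\theta\le2$ and $\Pr(E^c)\le k^{-2K-2}\le(\mathbb EG)^2$. Consequently,
$$\|\mathbb E_WZ_{ij}\|_q\le3\big(2\,\mathbb E\omega_j/k+k^{-K}\big)^\theta.\tag{7}$$

**iii)** For independent $Z_j\in[0,1]$ with sum $Z$, subadditivity and concavity of $z^{q-1}$ give
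$$\mathbb EZ^q\le\sum_j\mathbb EZ_j\big(Z_j^{q-1}+(Z-Z_j)^{q-1}\big)\le\mathbb EZ+(\mathbb EZ)^q.$$
Apply this conditionally on $W$. Then use (7), Minkowski's inequality and concavity of $z^\theta$ to obtain
$$\sum_i\mathbb E\Big(\frac1m\sum_jZ_{ij}\Big)^q\le m^{1-q}\mu+3^qk\big(2\mu/k+k^{-K}\big)^{q\theta}.$$
The expected maximum in (6) is at most the $q$-th root of the left side. ∎

### 4) From positions to the loss

For a $B$-bounded scheme, set $\gamma_s=B$. In either case define
$$\Gamma=\sum_s\max_i|\langle\gamma_s\bar u_s,w_i\rangle|.$$
Let $\Pi$ be the projection onto Hermite degrees above two, so that $\|\Pi f_W\|^2=\varepsilon_0k$. The squared cosines between any $\bar u_s$ and the $w_i$ sum to at most one. By (1) and $\sigma(z)=(z+|z|)/2$,
$$|\langle\bar f,\Pi f_W\rangle|\le\frac12\sum_{s:\bar u_s\ne0}\gamma_s\|\bar u_s\|\sum_i\kappa_4\Big(\frac{\langle\bar u_s,w_i\rangle}{\|\bar u_s\|}\Big)\le\frac{\varepsilon_0}2\Gamma.$$
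It follows that
$$\mathcal L(\bar f)\ge\tfrac1k\|\Pi(\bar f-f_W)\|^2\ge\varepsilon_0(1-\Gamma/k).\tag{8}$$

For $T\ge1$, put $\omega_{sj}=\min\{1,\|\gamma_su_s^j\|/T\}$. Let $\hat u_{sj}$ be the direction of $u_s^j$, chosen arbitrarily if $u_s^j=0$. Apply Lemma A.3 at each position $s$, with $K$ such that $h\le k^K$. Let $M$ be the sum over $s$ of the values of $\mu$, and $S$ the sum of the left sides of (6). Two applications of Cauchy–Schwarz give
$$\mathbb E\Gamma\le T\sqrt{MS}+\frac1m\sum_{j,s}\mathbb E\big(\|\gamma_su_s^j\|-T\big)_+.\tag{9}$$

**Part (a).** Here $M\le Bk$, and the last term of (9) is at most $Bk/T$. Choose $\lambda'>\lambda$ and $q\in(1,2]$ with $b<1/(\lambda'q)$. This inequality is equivalent to
$$c_1:=(1-1/q)-(1+b)(1-\theta)>0.$$
Put $\zeta=\max\{h/(mk),1/k\}^{c_1}$. If $\zeta\ge1$, the claim is trivial. Otherwise, sum (6) over $s$ and use concavity:
$$S\le Bk\Big(\frac h{mk}\Big)^{1-1/q}+9B\,k^{1/q}h^{1-\theta}\le10Bk\zeta.$$
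Taking $T=\zeta^{-1/4}$ gives $\mathbb E\Gamma\le5Bk\zeta^{1/4}$. By (8), part (a) holds with $c=c_1/4$.

**Part (b).** Take $T=B^2$, so the last term of (9) vanishes. Take $q=2$ and define $\lambda'$ by $b=1/(8\lambda'+4)$, so that $\theta=1/2+2b$. Each $\mu$ is at most one. Thus $M\le h$ and $S\le h(m^{-1/2}+9k^{-2b})$. Now (8) and (9) give the claim. ∎

## Appendix B. Proof of Theorem IV.1

Let $\mathcal Y$ be the multiset of all $2km$ signed vectors. An anchor $a$ *accepts* $y$ if $a^\top y>t$. For one anchor, let $N$ and $U$ be the number and the sum of the accepted vectors. Let $N_\ell$ and $U_\ell$ be the same quantities for good vectors with label $\ell$, and put $N_*=\max_\ell N_\ell$. Standard Gaussian tail bounds give $t^2=\Theta(\log k)$ and $p\le e^{-t^2/2}\le Ctp$.

### 1) Almost all accepted good vectors share one label

We show that
$$\mathbb E(N-N_*)\le(\delta+o(1))\,2kmp.\tag{10}$$
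Put $\beta=(1-c_0)/(1+c_0)$. Choose $\eta>0$ with $1-r^2+\eta<\min\{\beta,b/(1+b)\}$, and set $Q=mp^{1-r^2+\eta}$.

**i) The own label is well represented.** Let $w$ be the signed target feature with label $\ell$, and let $y$ be good with that label. Given that $y$ is accepted, $a^\top w\ge rt-|g|$ for a standard Gaussian $g$. Splitting on the event $a^\top w\ge rt-\sqrt t$ gives
$$\mathbb E[N_\ell\mathbf 1\{N_\ell\le Q\}]\le Q\,p^{r^2-o(1)}+mp\Pr(|g|>\sqrt t)=o(mp).$$

**ii) Other labels are rare.** If $\langle y,y'\rangle\le c$ with $c\ge0$, then both vectors are accepted with probability at most
$$\Pr\big(a^\top(y+y')>2t\big)\le e^{-t^2/(1+c)}.$$
By Bessel's inequality, each client has at most $t^4$ vectors $y'$ with $\langle y,y'\rangle>t^{-2}$. Let $O_\ell$ count the accepted good vectors with labels other than $\ell$. Using $c=t^{-2}$ for most vectors and $c=c_0$ for the rest,
$$\mathbb E[O_\ell\mid y\text{ accepted}]\le C'\big(mkt^2p+mt^6p^\beta\big).$$
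The second term is $o(Q)$. The first is $o(1)$ if $h\ge mk\log^3k$, and $o(Q)$ if $h\ge k^{1+b}$. By Markov's inequality, the event $O_\ell\ge\max\{1,Q\}$ has conditional probability $o(1)$.

By i) and ii), the expected number of accepted good vectors whose label satisfies $N_\ell\le O_\ell$ is $o(kmp)$. Every other accepted good vector has the unique majority label. The vectors that are not good contribute $2\delta kmp$ in expectation. This proves (10).

### 2) Separating the labels changes the function little

Each client's frame is orthonormal, so for any real coefficients $b_y$,
$$\Big\|\frac1m\sum_{y\in\mathcal Y}b_yy\Big\|^2\le\frac2m\sum_{y\in\mathcal Y}b_y^2.\tag{11}$$
Adding the position index $s$, compare
$$\bar f=\frac1{mhp}\sum_s\sigma(U_s^\top x)\qquad\text{with}\qquad\tilde f=\frac1{mhp}\sum_{s,\ell}\sigma(U_{s\ell}^\top x).$$
The gradient of $\bar f-\tilde f$ has the form in (11), with $b_y=\frac1{hp}\sum_s\epsilon_{sy}$ and $\epsilon_{sy}\in\{0,\pm1\}$. Here $\epsilon_{sy}=0$ unless $a_s$ accepts $y$. For an accepted good $y$ with label $\ell$,
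$$\epsilon_{sy}=\mathbf 1\{U_s^\top x>0\}-\mathbf 1\{U_{s\ell}^\top x>0\}.$$

For vectors $z\ne0$ and $z'$, the signs of $z^\top x$ and $z'^\top x$ differ with probability at most $\|z-z'\|/\|z\|$. For a label attaining $N_*$, we have $\|U_\ell\|\ge rN_*$ and $\|U-U_\ell\|\le N-N_*$. Bounding the probability by one for all other accepted vectors, each position satisfies
$$\sum_y\Pr\nolimits_x(\epsilon_{sy}\ne0)\le(1+1/r)(N-N_*).$$
For fixed $x$, the anchors are independent, so
$$\mathbb E_ab_y^2\le\frac{\Pr_a(\epsilon_{1y}\ne0)}p+\frac1{hp}.$$
The Poincaré inequality, (10) and (11) now give
$$\mathbb E\operatorname{Var}_x(\bar f-\tilde f)\le(8\delta/r+o(1))k.\tag{12}$$
Also, $\tilde f$ is a sum of $h$ independent random functions. Applying Poincaré and (11) to each one gives
$$\mathbb E\operatorname{Var}_x(\tilde f-\mathbb E_a\tilde f)\le4k/(hp)=o(k).\tag{13}$$

### 3) Averaging within a label does no harm

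For $\ell=(i,+)$, define a measure $\nu_i$ by
$$\int\phi\,d\nu_i=\frac1{mp}\mathbb E\big[N_\ell\,\phi(U_\ell/N_\ell);\ N_\ell>0\big].$$
It has three properties:

- Its mass $\rho_i$ is the fraction of clients whose $i$-th vector is good.
- It is supported on $\{z:\|z\|\le1,\ \langle z,w_i\rangle\ge r\}$.
- By Jensen's inequality, $\int zz^\top d\nu_i\preceq\frac1m\sum_j\hat w_i^j\hat w_i^{j\top}$.

The symmetry $a\mapsto-a$ shows that $\mathbb E_a\tilde f=\sum_i\varphi_i$, where $\varphi_i(x)=\int|z^\top x|\,d\nu_i(z)$.

For $z$ in the support, convexity of $\kappa$ and $\kappa(0)=0$ give
$$\operatorname{Var}\big(|z^\top x|-|w_i^\top x|\big)=\kappa(1)(1+\|z\|^2)-2\|z\|\,\kappa\Big(\frac{\langle z,w_i\rangle}{\|z\|}\Big)\le e(r).$$
Hence $R_i=\varphi_i-\rho_i|w_i^\top x|$ has variance at most $e(r)$. For $i\ne i'$, the bounds $0\le\kappa(c)\le c^2$ give
$$\operatorname{Cov}(R_i,R_{i'})\le\operatorname{Cov}(\varphi_i,\varphi_{i'})\le r^{-2}\iint\langle z,z'\rangle^2\,d\nu_i(z)\,d\nu_{i'}(z').$$
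By the third property,
$$\operatorname{Var}\Big(\sum_iR_i\Big)\le k\big(e(r)+\chi/r^2\big).\tag{14}$$
Finally, $\operatorname{Var}\big(\sum_i(1-\rho_i)|w_i^\top x|\big)\le\delta k$. Combining this with (12)–(14) by the triangle inequality proves the first claim.

For the second claim, apply the first to client $j$ alone, with target $\hat W^j$, $r=1$ and $c_0=\delta=\chi=0$. ∎

## Appendix C. Proof of Theorem IV.2

A client with observation $Y$ takes $\hat W=Y(Y^\top Y)^{-1/2}$. This map commutes with signed permutations, so we may undo the shuffles in the analysis.

Apply the singular value bound to the matrices $[\Xi^j,\Xi^{j'}]$ and $W^\top\Xi^j$, with $z=\sqrt k$, and take a union bound. With probability $1-o(1)$, uniformly over $j\ne j'$,
$$\|\hat W^{j\top}W-r_\lambda I\|_{\rm op}=o(1),\qquad\|\hat W^{j\top}\hat W^{j'}-r_\lambda^2I\|_{\rm op}=o(1).\tag{15}$$
On this event $\chi=o(1)$, and $\delta=0$ for any fixed $r<r_\lambda$. Any fixed $c_0>0$ bounds the inner products between different labels. By the identity in (2), $\mathcal L(f_{\hat W^j})=e(r_\lambda)+o(1)$.

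Off this event, the losses averaged over the anchors are $O(1)$, by Poincaré and (11). Theorem IV.1, with $r$ arbitrarily close to $r_\lambda$ and $c_0$ small, now proves the claim about the scheme. Note that $e(r_\lambda)\le2(1-r_\lambda)\le1/\lambda$.

For post-hoc matching, (15) lets the server recover all orders and signs from inner products with client 1. Apply (14) with $\nu_i$ the unit mass at $\frac1m\sum_j\hat w_i^j$. This completes (a).

For (b), note that $1/23<\varepsilon_0$. Part (a) gives the upper bound. For each fixed $b<1/\lambda$, Theorem III.5(a) forces either $h>k^{1+b}$ or $h=\Omega(mk)$. This gives the lower bound. ∎

## Appendix D. Proof of Theorem V.1

The lower bound follows from Theorem III.5(a) as in Appendix C. For the upper bound we construct an estimator.

**1) Identifiability.** By (1) and (2),
$$\|f_W-f_{W'}\|^2\ge2\varepsilon_0\sum_i\big(1-\max_{i'}c_{ii'}^2\big).$$
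The pairs $(i,i')$ with $c_{ii'}^2>1/2$ form a partial matching. Complete it arbitrarily, and choose signs that make the matched inner products nonnegative. The resulting signed permutation $P$ satisfies
$$\|W-W'P\|_F^2\le4\sum_i\big(1-\max_{i'}c_{ii'}^2\big)\le49\,\|f_W-f_{W'}\|^2.\tag{16}$$

**2) Estimation.** Put $\eta^2=400k/\lambda$. Fix a maximal $\eta$-separated subset of $\{f_{W'}\}$ in $L^2$, and let the client choose its least-squares element. By (2), (16) and a volume comparison, at most $(15R/\eta)^{kd}$ of its elements lie within distance $R\ge\eta$ of $f_W$.

Let $f_0$ be an element within $\eta$ of $f_W$, and let $f$ be one at distance $R\ge4\eta$. Both $\Delta=f-f_W$ and $\Delta_0=f_0-f_W$ are $2\sqrt k$-Lipschitz in $x$. Put $\tau=1/(100\varsigma^2)\le1/(100k)$. By Chernoff's bound, after integrating out the label noise, $f$ fits the data at least as well as $f_0$ with probability at most
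$$\Big(\mathbb Ee^{-\tau\Delta^2+\tau\Delta_0^2+2\tau^2\varsigma^2(\Delta-\Delta_0)^2}\Big)^n\le\Big(\mathbb Ee^{-\tau\Delta^2}\,\mathbb Ee^{4\tau\Delta_0^2}\Big)^{n/2}.$$
By (3), this is at most
$$\exp\big(-n\tau(0.46R^2-3\eta^2)\big)\le\exp(-kdR^2/\eta^2).$$
Summing over the shells $2^l\eta\le R<2^{l+1}\eta$ bounds the failure probability by
$$\sum_{l\ge2}(30\cdot2^l)^{kd}e^{-4^lkd}\le e^{-kd}.$$
Thus, by (16), with probability $1-o(1)$ every client satisfies
$$\|\hat W^j-W\|_F^2\le C_1k/\lambda\tag{17}$$
after a signed permutation, where $C_1$ is absolute. As in Appendix C, the failure event contributes $o(1)$ to the expected losses.

**3) Fusion.** Take $r=1-A/\lambda$, with $\lambda$ large enough that $r\ge0.99$. Good vectors lie within $1/4$ of their signed target features, so $c_0=1/2$ is admissible. So is $b=3A/\lambda$.

By (17), $\delta\le C_1/(2A)$. Bessel's inequality gives
$$\sum_{i'\ne i}\langle\hat w_i^j,\hat w_{i'}^{j'}\rangle^2\le\|\hat w_i^j-\hat w_i^{j'}\|^2,$$
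so $\chi\le4C_1/\lambda$. Choose $A$ large in terms of $\varepsilon$, and then choose $\lambda_\varepsilon$ large. Theorem IV.1, (2) and (17) make all expected losses at most $\varepsilon$. This proves the upper bound with $C_\varepsilon=3A$.

**4) Post-hoc matching.** The server aligns every frame to client 1 in Frobenius norm and averages them to a matrix $Z$. By (17), $\|Z-W\|_F\le3\sqrt{C_1k/\lambda}$ up to a signed permutation. Also $\|Z\|_{\rm op}\le1$.

Let $s_Z$ and $s_W$ be the sign vectors of $Z^\top x$ and $W^\top x$. Then
$$\nabla(f_Z-f_W)=(Z-W)s_W+Z(s_Z-s_W).$$
The entries of $s_W$ are independent uniform signs. Poincaré and the sign bound from Appendix B therefore give
$$\operatorname{Var}(f_Z-f_W)\le2\|Z-W\|_F^2+8\sum_i\|z_i-w_i\|=O(k/\sqrt\lambda).$$
After enlarging $\lambda_\varepsilon$, the expected loss is at most $\varepsilon$. ∎
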